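\documentclass{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CAT}{\operatorname{CAT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sd}{\operatorname{Sd}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Closed Rays and the Fixed Point Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an absolute retract has the fixed point property for continuous mappings if and only if it contains no closed topological ray. In fact, the range of every fixed point free continuous self-mapping contains such a ray, and this gives the exact condition that can replace compactness of the range in Schauder's theorem. More generally, the Lefschetz theorem holds for all self-mappings of finite homological rank of an absolute neighborhood retract if and only if the space has no closed ray. As a consequence, we characterize the $\CAT(0)$ and Busemann spaces with the fixed point property, without assuming local compactness or completeness, both by polygonal rays and by a lion and man game.
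\end{abstract}

{\small {\sl Keywords}: Fixed point property, closed ray, absolute retract, Lefschetz number, geodesic space, lion and man game.}

\section{Introduction}
The translation of a half-line is the simplest continuous mapping without fixed points. By the Tietze extension theorem, it gives rise to a fixed point free self-mapping of every metric space that contains a \emph{closed ray}, that is, a closed subset homeomorphic to $[0,\infty)$. In 1955, Klee \cite{Kle55} used this observation to obtain a converse of the Schauder--Tychonoff theorem: a noncompact convex subset of a metrizable locally convex space contains a closed ray, and so it fails the fixed point property. Dobrowolski and Marciszewski \cite{DobMar97} constructed closed rays in all noncompact metrizable convex sets. For geodesic spaces, results of the same kind were obtained by L\'opez-Acedo and Pi\k{a}tek \cite{LopPia15,LopPia16} under a lower curvature bound or local compactness. L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite{LNP19} then studied the relation among topological, polygonal and geodesic rays. They showed that, for closed and strongly convex subsets of complete, locally compact, uniquely geodesic spaces, the absence of rays is equivalent to compactness, to the fixed point property and to the success of the lion in a discrete pursuit game.

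In all these results, a space without closed rays turns out to be compact, and the fixed points are supplied by a theorem for compact spaces. In general, however, a space without closed rays may be far from compact. This happens for infinitely many unit segments glued at a common endpoint, for infinitely many unit squares glued along a common side, and for all bounded complete $\R$-trees, some of which are nowhere locally compact. Fixed point theorems for such spaces are known when a special structure is available. Kirk \cite[Theorem 3.4]{Kir04} treated complete $\R$-trees, and Okhezin \cite{Okh95}, whose work is the closest to ours, obtained results of Lefschetz type for spaces without closed rays that cover, in particular, contractible polyhedra. One is thus led to ask whether, in spaces with a good local and global structure, a closed ray is the \emph{only} obstruction to the fixed point property. To our knowledge, the answer was not known even for complete $\CAT(0)$ spaces. We show that it is positive for all absolute retracts.

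\begin{theorem}\label{thm-AR}
Let $X$ be an absolute retract and let $Y$ be a nonempty subset of $X$. The following are equivalent:
\begin{itemize}
\item[(i)] $Y$ contains no closed ray of $X$;
\item[(ii)] every continuous mapping $f:X\to X$ with $f(X)\subseteq Y$ has a fixed point.
\end{itemize}
In particular, $X$ has the fixed point property if and only if it contains no closed ray.
\end{theorem}

A relatively compact set contains no closed ray. Hence Theorem \ref{thm-AR} includes Schauder's theorem and, already in Banach spaces, it identifies the sets that can take the place of compact ones in that theorem. It follows from a Lefschetz theorem in which no compactness condition is imposed on the space, on the mapping or on its iterates.

\begin{theorem}\label{thm-ANR}
For an absolute neighborhood retract $X$, the following are equivalent:
\begin{itemize}
\item[(i)] $X$ contains no closed ray;
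\item[(ii)] every continuous $f:X\to X$ that has finite rank in rational homology and satisfies $\Lambda(f)\ne0$ has a fixed point;
\item[(iii)] every continuous $f:X\to X$ that is homotopic to a constant has a fixed point.
\end{itemize}
\end{theorem}

Returning to geodesic spaces, we obtain a counterpart of \cite[Theorem 1.1]{LNP19} that needs neither local compactness nor completeness.

\begin{theorem}\label{thm-Busemann}
Let $A$ be a nonempty convex subset of a geodesic space that is nonpositively curved in the sense of Busemann (for instance, of a $\CAT(0)$ space). The following are equivalent:
\begin{itemize}
\item[(i)] the metric space $A$ contains no polygonal ray;
\item[(ii)] $A$ has the fixed point property;
\item[(iii)] in the continuous-time lion and man game played in $A$, the man has no continuous winning strategy from any starting position, even if his speed is unrestricted.
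\end{itemize}
\end{theorem}

Section \ref{sec-rays} is devoted to the construction of closed rays. Its main point is a homological criterion: a closed ray exists as soon as a finite $0$-chain whose coefficients have nonzero sum bounds a locally finite $1$-chain. We also show that, in every geodesic space, the existence of closed rays is equivalent to that of polygonal ones.

In Section \ref{sec-fpp} we prove Theorem \ref{thm-main}, which yields Theorems \ref{thm-AR} and \ref{thm-ANR}. The classical proof of the Lefschetz theorem rests on a cancellation in a finite alternating sum of traces. Without compactness this sum is infinite and the cancellation may fail. We keep track of the place in $X$ where each term arises, and the terms that should have cancelled then form the boundary of a locally finite $1$-chain. Example \ref{ex-Leray} shows that the finite rank assumption cannot be weakened to the existence of Leray's generalized Lefschetz number.

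Section \ref{sec-game} deals with geodesic spaces and with the game. There we prove a more general form of Theorem \ref{thm-Busemann} and deduce a Kakutani theorem without compactness.

\section{Closed rays and locally finite chains}\label{sec-rays}
Unless stated otherwise, all spaces are nonempty and metrizable. A space has the \emph{fixed point property} if each of its continuous self-mappings has a fixed point. When we say that $Y\subseteq X$ contains a closed ray \emph{of $X$}, the ray is required to be closed in $X$, and not merely in $Y$. In a metric space, a \emph{geodesic segment} is an isometric image of a compact interval, and the space is \emph{(uniquely) geodesic} if any two points are the endpoints of a (unique) geodesic segment. As in \cite{LNP19}, a \emph{polygonal ray} is a closed ray that admits a parametrization $\gamma$ by $[0,\infty)$ for which every $\gamma([n,n+1])$, $n\in\N=\{0,1,\dots\}$, is a geodesic segment.

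We first record Klee's observation.

\begin{lemma}\label{lem-Klee}
If $\Gamma$ is a closed ray of $X$, then there is a continuous fixed point free mapping $f:X\to X$ that takes values in $\Gamma$ and is homotopic to a constant.
\end{lemma}
\begin{proof}
Let $\gamma:[0,\infty)\to\Gamma$ be a homeomorphism and extend $\gamma^{-1}$ to a continuous function $u:X\to[0,\infty)$. The mapping $f(x)=\gamma(u(x)+1)$ factors through $[0,\infty)$ and satisfies $u(f(x))=u(x)+1$ for all $x\in X$.
\end{proof}

An indexed family $(A_i)_{i\in I}$ of subsets of $X$ is \emph{locally finite} if every point of $X$ has a neighborhood that meets $A_i$ for only finitely many $i$. In this case every compact set meets only finitely many $A_i$. The \emph{intersection graph} of the family has vertex set $I$, two distinct indices $i,j$ being adjacent if $A_i\cap A_j\neq\emptyset$. All our rays will come from the next elementary lemma.

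\begin{lemma}\label{lem-extract}
Let $(A_i)_{i\in I}$ be a locally finite family in $X$, where each $A_i$ is a continuous image of $[0,1]$. If the intersection graph has an infinite connected component, then $\bigcup_{i\in I}A_i$ contains a closed ray of $X$. If every $A_i$ is a geodesic segment, then this ray can be chosen polygonal.
\end{lemma}
\begin{proof}
The sets $A_i$ are compact, so all vertices of the graph have finite degree. By K\"onig's lemma, there is an infinite path $i_0,i_1,\dots$ such that the graph distance from $i_0$ to $i_n$ equals $n$. Put $B_n=A_{i_n}$. Then $B_n\cap B_m\ne\emptyset$ if and only if $|n-m|\le1$.

Choose $a_1\in B_0\cap B_1$. Suppose that $a_n\in B_{n-1}\cap B_n$ has been chosen, and note that $a_n\notin B_{n+1}$. Being a path connected Hausdorff space, $B_n$ contains an arc from $a_n$ to a point of $B_{n+1}$. Let $a_{n+1}$ be the first point of this arc that lies in $B_{n+1}$, and let $J_n$ be the subarc from $a_n$ to $a_{n+1}$. Then
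\[
J_n\cap J_{n+1}=\{a_{n+1}\}\quad\text{and}\quad J_n\cap J_m=\emptyset\ \text{ for } |n-m|\ge2 .
\]
Traversing $J_n$ during the interval $[n-1,n]$, we obtain a continuous injection $\gamma:[0,\infty)\to X$. The image under $\gamma$ of a closed set is the union of a locally finite family of compact sets, so it is closed in $X$. Thus $\gamma$ is a homeomorphism onto a closed set. The last assertion holds because subarcs of geodesic segments are geodesic segments.
\end{proof}

By \cite[Proposition 2.6]{LNP19}, in complete uniquely geodesic spaces of curvature bounded below, every closed ray has an inscribed polygonal ray. If the vertices are not required to lie on the given ray, then no assumption is needed.

\begin{proposition}\label{prop-polygonal}
A geodesic space contains a closed ray if and only if it contains a polygonal ray.
\end{proposition}
\begin{proof}
Let $\gamma$ be a homeomorphism of $[0,\infty)$ onto a closed ray. Since $\gamma$ is uniformly continuous on compact intervals, there is an increasing sequence $t_n\to\infty$ with $d(\gamma(t_n),\gamma(t_{n+1}))\to0$. Let $A_n$ be a geodesic segment joining these two points. The sequence $(\gamma(t_n))$ has no cluster point and the diameters of the sets $A_n$ tend to $0$. Hence $(A_n)$ is locally finite and Lemma \ref{lem-extract} applies. The converse holds by definition.
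\end{proof}

We use singular chains with rational coefficients. The \emph{support} $|c|$ of a chain $c$ is the union of the images of the singular simplices that occur in $c$ with nonzero coefficient.

\begin{definition}
A \emph{locally finite $n$-chain} in $X$ is a formal, possibly infinite, sum $c=\sum_\sigma a_\sigma\sigma$ of singular $n$-simplices with coefficients $a_\sigma\in\Q$ such that the family $(|\sigma|)_{a_\sigma\ne0}$ is locally finite in $X$.
\end{definition}

The support of such a chain is defined as before, and its boundary $\partial c=\sum_\sigma a_\sigma\partial\sigma$ is again a locally finite chain. A sum of finite chains whose supports form a locally finite family is a locally finite chain, and its boundary can be computed term by term. For a finite $0$-chain $b$, we denote by $\epsilon(b)$ the sum of its coefficients.

The next criterion is a form of the familiar principle that a flow with a nonzero net source has to reach infinity (compare with the tails of Block and Weinberger \cite{BloWei92}).

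\begin{proposition}\label{prop-flow}
Let $c$ be a locally finite $1$-chain in $X$. If $\partial c$ is a finite chain and $\epsilon(\partial c)\neq0$, then $|c|$ contains a closed ray of $X$.
\end{proposition}
\begin{proof}
Consider the family of the images of the simplices that occur in $c$. By Lemma \ref{lem-extract}, it suffices to show that its intersection graph has an infinite component. Otherwise, grouping the simplices by components, we can write $c=\sum_\alpha c_\alpha$, where the $c_\alpha$ are finite chains with pairwise disjoint supports. The chains $\partial c_\alpha$ have pairwise disjoint supports too and their sum is a finite chain, so only finitely many of them are nonzero. Each of them satisfies $\epsilon(\partial c_\alpha)=0$. Hence $\epsilon(\partial c)=0$, a contradiction.
\end{proof}

\section{Fixed point property and closed rays}\label{sec-fpp}
A space $X$ is an \emph{absolute neighborhood retract} (ANR for short) if, whenever it is embedded as a closed subset of a metrizable space $Z$, it is a retract of some open subset of $Z$. It is an \emph{absolute retract} (AR for short) if it is always a retract of $Z$ itself. The ARs are exactly the contractible ANRs, and they include all convex subsets of normed spaces. We refer to \cite{GraDug03,Hu65} for these facts, and to \cite{GraDug03} for the Lefschetz theory of compact mappings.

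We denote by $S(X)$ the singular chain complex of $X$ and by $H(X)=\bigoplus_{n\ge0}H_n(X;\Q)$ its homology. A linear mapping has \emph{finite rank} if its image is finite dimensional. The trace of an endomorphism of finite rank is the trace of its restriction to its image. In any basis, its matrix has only finitely many nonzero rows, and the trace is the sum of the diagonal entries. Moreover, $\tr(uv)=\tr(vu)$ whenever $u:V\to W$ and $v:W\to V$ are linear and one of them has finite rank. For an endomorphism $u$ of finite rank and of degree $0$ of a graded vector space $\bigoplus_{n\ge0} V_n$, we put
\[
\Lambda(u)=\sum_{n\ge0}(-1)^n\tr\left(u|_{V_n}\right).
\]

\begin{definition}
A continuous mapping $f:X\to Y$ has \emph{finite rank in rational homology} if $f_*:H(X)\to H(Y)$ has finite rank. If, in addition, $Y=X$, then the \emph{Lefschetz number} of $f$ is $\Lambda(f)=\Lambda(f_*)$.
\end{definition}

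When $H(X)$ is finite dimensional, every continuous mapping defined on $X$ has finite rank. A self-mapping that is homotopic to a constant has rank one and Lefschetz number $1$.

We need two standard tools. Given an open cover $\cV$ of $X$ and a set $Y\subseteq X$, let $S(Y,\cV)$ be the subcomplex of $S(Y)$ spanned by the simplices whose image lies in a member of $\cV$. The inclusion $S(Y,\cV)\to S(Y)$ has a chain homotopy inverse $\Sd:S(Y)\to S(Y,\cV)$ such that $|\Sd c|\subseteq|c|$ for every chain $c$ (see \cite[Proposition 2.21]{Hat02} and its proof). Accordingly, we identify the homology of $S(Y,\cV)$ with $H(Y)$.

The second tool is the cap product. If $a$ is an $n$-cochain on $S(X,\cV)$ and $\sigma\in S(X,\cV)$ is a singular $m$-simplex with $m\ge n$, then
\[
\sigma\frown a=a\left(\sigma|_{[0,\dots,n]}\right)\,\sigma|_{[n,\dots,m]},
\]
where $\sigma|_{[i,\dots,j]}$ is the face of $\sigma$ spanned by the indicated vertices. This is extended linearly to chains. Writing $\delta a=a\circ\partial$, one has, for every $(n+1)$-chain $b$,
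\begin{equation}\label{eq-cap}
\partial(b\frown a)=(-1)^n\left(\partial b\frown a-b\frown\delta a\right)
\end{equation}
(see \cite[Section 3.3]{Hat02}).

Let $(N_v)_{v\in I}$ be a locally finite open cover of $X$ by nonempty sets. Its \emph{nerve} $K$ is the simplicial complex formed by the nonempty finite sets $s\subseteq I$ for which
\[
N_s=\bigcap_{v\in s}N_v\ne\emptyset .
\]
The complex $K$ need not be locally finite or finite dimensional. Nevertheless, the family $(N_s)_{s\in K}$ is locally finite in $X$, because a finite set of indices has finitely many subsets. We fix a total order on $I$, orient the simplices accordingly, and regard them as a basis of the complex $C(K)$ of finite oriented simplicial chains with rational coefficients. If $\mu:S(X,\cV)\to C(K)$ is a chain mapping and $s\in K$, then $\mu_s(b)$ stands for the coefficient of $s$ in $\mu(b)$. Thus $\mu_s$ is a cochain of degree $\dim s$.

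The following lemma is a chain version of the classical domination of an ANR by nerves. We prove it because we need the precise information on supports.

\begin{lemma}\label{lem-nerve}
Let $X$ be an ANR and let $\cU$ be an open cover of $X$. There exist a locally finite open cover $(N_v)_{v\in I}$ of $X$ with nerve $K$, an open cover $\cV$ of $X$ and chain mappings
\[
\mu:S(X,\cV)\to C(K),\qquad \zeta:C(K)\to S(X)
\]
with the following properties:
\begin{itemize}
\item[(a)] if $\sigma\in S(X,\cV)$ is a singular simplex and $\mu_s(\tau)\ne0$ for some face $\tau$ of $\sigma$ (possibly $\sigma$ itself), then $|\sigma|\subseteq N_s$;
\item[(b)] for every $s\in K$, the set $N_s\cup|\zeta(s)|$ is contained in a member of $\cU$;
\item[(c)] $\zeta_*\mu_*$ is the identity of $H(X)$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Arens--Eells theorem \cite{AreEel56}, we can regard $X$ as a closed subset of a normed space. Let $\rho:O\to X$ be a retraction of an open subset $O$ of this space. Call a set $W\subseteq O$ \emph{small} if it is open and convex and $\rho(W)$ lies in a member of $\cU$. The small sets cover $X$.

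Recall that every open cover of a paracompact space has a locally finite open refinement such that, for each point, the union of the new sets containing that point lies in one of the original sets. We apply this twice. First, we obtain a locally finite open cover $(N_v)_{v\in I}$ of $X$ by nonempty sets such that
\begin{equation}\label{eq-small}
\bigcup_{v\in s}N_v\ \text{ is contained in a small set, for every } s\in K.
\end{equation}
Second, we obtain an open cover $\cV$ and, for each $x\in X$, an index $v(x)\in I$ such that every member of $\cV$ that contains $x$ is a subset of $N_{v(x)}$.

Let $\sigma\in S(X,\cV)$ be a singular simplex with vertices $x_0,\dots,x_n$. Then $|\sigma|\subseteq N_{v(x_i)}$ for every $i$, so we can define
\[
\mu(\sigma)=[v(x_0),\dots,v(x_n)]\in C(K),
\]
where, as usual, an oriented simplex with a repeated vertex is $0$. This is a chain mapping that satisfies (a).

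Choose a point $p_v\in N_v$ for each $v\in I$. If $s\in K$ has vertices $v_0<\dots<v_n$, let $\ell(s)$ be the affine singular simplex with vertices $p_{v_0},\dots,p_{v_n}$. By \eqref{eq-small}, some small set $W$ contains both $N_s$ and $|\ell(s)|$. In particular, $\ell$ is a chain mapping from $C(K)$ to $S(O)$. Put $\zeta=\rho_\#\ell$. Then $N_s\cup|\zeta(s)|\subseteq\rho(W)$, which gives (b).

Finally, for $\sigma$ as above, let $D(\sigma)$ be the convex hull of $|\sigma|\cup\{p_{v(x_0)},\dots,p_{v(x_n)}\}$. It is contained in $O$ by \eqref{eq-small}, it contains $D(\tau)$ for every face $\tau$ of $\sigma$, and both $\sigma$ and $\ell\mu(\sigma)$ are chains in $D(\sigma)$. Since $\ell\mu$ takes points to points and convex sets are acyclic, we can choose, by induction on the dimension, chains $P(\sigma)$ in $D(\sigma)$ with
\[
\partial P(\sigma)=\sigma-\ell\mu(\sigma)-P(\partial\sigma).
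\]
Then $\rho_\#P$ is a chain homotopy between the inclusion $S(X,\cV)\to S(X)$ and $\zeta\mu$. This proves (c).
\end{proof}

We come now to the main result of the paper. Note that nothing is assumed about the set $Y$: it need not be closed or locally connected.

\begin{theorem}\label{thm-main}
Let $X$ be an ANR, let $f:X\to X$ be continuous and let $f(X)\subseteq Y\subseteq X$. Suppose that $f$, regarded as a mapping from $X$ to $Y$, has finite rank in rational homology, and that $\Lambda(f)\neq0$. If $f$ has no fixed point, then $Y$ contains a closed ray of $X$.
\end{theorem}
\begin{proof}
Write $f=i\circ g$, where $g:X\to Y$ and $i:Y\to X$ is the inclusion. As $g_*$ has finite rank, so does $f_*$, and $\Lambda(f)$ is defined. Since $f$ has no fixed point, there is an open cover $\cU$ of $X$ such that
\begin{equation}\label{eq-disjoint}
f(U)\cap U=\emptyset\quad\text{for all } U\in\cU.
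\end{equation}
Take $(N_v)$, $K$, $\cV$, $\mu$ and $\zeta$ as in Lemma \ref{lem-nerve}. By property (a), for every $s\in K$ and every chain $b\in S(X,\cV)$ of degree at least $\dim s$,
\begin{equation}\label{eq-support}
|b\frown\mu_s|\subseteq|b|\cap N_s .
\end{equation}
Because $(N_s)_{s\in K}$ is locally finite, each linear mapping $\theta:C(K)\to S(Y,\cV)$ of degree $0$ determines a locally finite $0$-chain in $X$,
\[
T(\theta)=\sum_{s\in K}(-1)^{\dim s}\,\theta(s)\frown\mu_s,
\]
which depends linearly on $\theta$. This chain will play the role of the alternating sum of traces.

\medskip
\emph{Step 1: the chain mapping given by $f$.} Let
\[
\varphi=\Sd\circ\, g_\#\circ\zeta:C(K)\to S(Y,\cV).
\]
Given $s\in K$, property (b) provides $U\in\cU$ with $N_s\cup|\zeta(s)|\subseteq U$. Then $|\varphi(s)|\subseteq f(U)$, so $|\varphi(s)|\cap N_s=\emptyset$ by \eqref{eq-disjoint}. In view of \eqref{eq-support},
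\begin{equation}\label{eq-Tphi}
T(\varphi)=0 .
\end{equation}

\emph{Step 2: a chain mapping of finite rank.} Let $H(K)$ be the homology of $C(K)$. Choose linear mappings of degree $0$,
\[
\pi:C(K)\to H(K)\quad\text{and}\quad j:H(Y)\to S(Y,\cV),
\]
such that $\pi$ sends each cycle to its class and $j$ sends each class to a cycle representing it. Put $\psi=j\varphi_*\pi$. Since $\pi\partial=0$ and $\partial j=0$, this is a chain mapping from $C(K)$ to $S(Y,\cV)$, and $\psi_*=\varphi_*$.

The mapping $\varphi_*=g_*\zeta_*$ has finite rank, hence so does $\psi$. Consequently, all the chains $\psi(s)$ are supported in one compact set. This set meets only finitely many $N_s$, so $T(\psi)$ is a finite chain by \eqref{eq-support}. By the definition of the cap product, $\epsilon(\psi(s)\frown\mu_s)=\mu_s(\psi(s))$, which is the diagonal entry at $s$ of the finite rank endomorphism $\mu\psi$ of $C(K)$. Therefore $\epsilon(T(\psi))=\Lambda(\mu\psi)$. Using $\pi\mu j=\mu_*i_*$, the commutativity of the trace and property (c), we get
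\begin{equation}\label{eq-Tpsi}
\epsilon(T(\psi))=\Lambda(\mu j\varphi_*\pi)=\Lambda(\pi\mu j\varphi_*)=\Lambda(\mu_*f_*\zeta_*)=\Lambda(f_*\zeta_*\mu_*)=\Lambda(f).
\end{equation}

\emph{Step 3: a locally finite $1$-chain.} A complex of vector spaces is chain homotopy equivalent to its homology. Hence two chain mappings between such complexes are chain homotopic if they agree in homology. Thus there is a linear mapping $h:C(K)\to S(Y,\cV)$ of degree $1$ with
\[
\psi-\varphi=\partial h+h\partial .
\]
We have no control over the size of the supports of the chains $h(s)$. However, each of them is finite, and \eqref{eq-support} shows that $h(s)\frown\mu_s$ is a finite $1$-chain supported in $Y\cap N_s$. It follows that
\[
c=\sum_{s\in K}h(s)\frown\mu_s
\]
is a locally finite $1$-chain in $X$ with $|c|\subseteq Y$. By \eqref{eq-cap},
\begin{equation}\label{eq-dc}
\partial c=T(\partial h)-\sum_{s\in K}(-1)^{\dim s}\,h(s)\frown\delta\mu_s .
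\end{equation}

For $t\in K$, write $\partial t=\sum_s[t:s]\,s$, where $s$ runs over the faces of $t$ of codimension one. In the sums below, $(s,t)$ always denotes such a pair. Since $\mu$ is a chain mapping,
\[
\delta\mu_s(b)=\mu_s(\partial b)=\sum_t[t:s]\,\mu_t(b)
\]
for every chain $b$ of degree $\dim s+1$, and only finitely many terms are nonzero. Hence
\[
h(s)\frown\delta\mu_s=\sum_t[t:s]\;h(s)\frown\mu_t .
\]
The $0$-chain $h(s)\frown\mu_t$ is supported in $N_t$. A given point of $X$ belongs to only finitely many $N_t$, and each $t$ has finitely many faces. So only finitely many pairs $(s,t)$ contribute to the coefficient of that point, and we may change the order of summation:
\[
-\sum_{s\in K}(-1)^{\dim s}\,h(s)\frown\delta\mu_s
=\sum_{t\in K}(-1)^{\dim t}\Big(\sum_s[t:s]\,h(s)\Big)\frown\mu_t
=T(h\partial).
\]
Together with \eqref{eq-dc} and \eqref{eq-Tphi}, this yields
\[
\partial c=T(\partial h+h\partial)=T(\psi)-T(\varphi)=T(\psi).
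\]
By Step 2, $\partial c$ is a finite chain and, by \eqref{eq-Tpsi}, $\epsilon(\partial c)=\Lambda(f)\ne0$. Proposition \ref{prop-flow} now gives a closed ray of $X$ contained in $|c|\subseteq Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-AR}]
The space $X$ is contractible, so every continuous mapping defined on $X$ has rank one in homology and every continuous self-mapping has Lefschetz number $1$. Thus (i) implies (ii) by Theorem \ref{thm-main}. The converse follows from Lemma \ref{lem-Klee}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ANR}]
Theorem \ref{thm-main} with $Y=X$ shows that (i) implies (ii). Statement (iii) is a particular case of (ii), and it implies (i) by Lemma \ref{lem-Klee}.
\end{proof}

The same proof shows that Theorem \ref{thm-AR} holds for every ANR with the rational homology of a point. It also holds when $X$ is a paracompact, not necessarily metrizable, convex subset of a Hausdorff locally convex space. Indeed, Lemma \ref{lem-Klee} only uses normality, Lemma \ref{lem-extract} and Proposition \ref{prop-flow} are valid in Hausdorff spaces, and in the proof of Lemma \ref{lem-nerve} one takes $O=X$, with its relative topology, and $\rho$ the identity. In this form the result extends the Schauder--Tychonoff theorem. On the other hand, some local assumption is needed, since Kinoshita \cite{Kin53} constructed a contractible compact metric space without the fixed point property.

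We can now decide when a product of two ARs has the fixed point property. In particular, Klee's characterization of compactness becomes true for all ARs after passing to the square.

\begin{corollary}\label{cor-product}
Let $X$ and $Z$ be ARs. Then $X\times Z$ has the fixed point property if and only if both factors have it and at least one of them is compact. In particular, $X$ is compact if and only if $X\times X$ has the fixed point property.
\end{corollary}
\begin{proof}
Suppose that $Z$ is compact and that the AR $X\times Z$ fails the fixed point property. By Theorem \ref{thm-AR}, it contains a closed ray, which we parametrize by $\gamma=(\gamma_1,\gamma_2)$. If $t_k\to\infty$, then $(\gamma_1(t_k))$ cannot converge, for otherwise $(\gamma(t_k))$ would have a convergent subsequence. Hence the sets $\gamma_1([n,n+1])$, $n\in\N$, form a locally finite family in $X$. By Lemmas \ref{lem-extract} and \ref{lem-Klee}, $X$ fails the fixed point property.

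Conversely, if $X\times Z$ has the fixed point property, then so do its retracts $X$ and $Z$. Assume that neither is compact. Choose sequences $(x_n)$ in $X$ and $(z_n)$ in $Z$ without cluster points. Let $P_n$ be the image of a path from $x_n$ to $x_{n+1}$ and $Q_n$ the image of a path from $z_n$ to $z_{n+1}$. The sets
\[
A_n=\left(P_n\times\{z_n\}\right)\cup\left(\{x_{n+1}\}\times Q_n\right),\quad n\in\N,
\]
are images of paths and form a locally finite family, and $A_n\cap A_{n+1}\ne\emptyset$. Lemmas \ref{lem-extract} and \ref{lem-Klee} give a contradiction. The last assertion follows because compact ARs have the fixed point property.
\end{proof}

In the theory of compact mappings one usually works with Leray's extension of the trace (see \cite[\S 15]{GraDug03}). It is defined for an endomorphism $u$ of a vector space $V$ whenever $V/\bigcup_n\ker u^n$ is finite dimensional, and it equals the trace of the endomorphism induced on this quotient. One might expect Theorem \ref{thm-ANR} to hold for the corresponding generalized Lefschetz number. This is false, even if $f\circ f$ has finite rank.

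\begin{example}\label{ex-Leray}
Let $X$ be the graph with two vertices $p,q$ and edges $e$, $e'$, $a_k$, $b_k$ ($k\in\N$), all of length $1$ and oriented from $p$ to $q$. With the path metric, $X$ is one dimensional and locally contractible, hence an ANR. It has no closed ray: such a ray would eventually avoid $\{p,q\}$, so a tail of it would lie in a single edge, which is compact.

The loops $w=e'-e$, $x_k=a_k-e$ and $y_k=b_k-e$, based at $p$, form a basis of $H_1(X;\Q)$. Put
\[
z_0=x_0+y_0,\qquad z_k=x_{k-1}-y_{k-1}+x_k+y_k\quad(k\ge1).
\]
After cancellation, $z_k-z_{k+1}$ is a signed sum of at most six basic loops, none of which is $x_k$. Likewise, $z_k+z_{k+1}$ is a signed sum of at most six basic loops, none of which is $y_k$.

Define $f:X\to X$, with constant speed on each edge, as follows. It interchanges $p$ and $q$, maps $e$ onto $e'$ traversed backwards, and maps $e'$ onto $e$ traversed backwards. The image of $a_k$ runs backwards along $e'$ and then through the loops that make up $z_k-z_{k+1}$. The image of $b_k$ is defined in the same way using $z_k+z_{k+1}$. These paths have length at most $13$, so $f$ is Lipschitz. No open edge meets its own image, so $f$ has no fixed point. In homology,
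\[
f_*w=w,\qquad f_*x_k=z_k-z_{k+1},\qquad f_*y_k=z_k+z_{k+1}.
\]
Thus $f_*(x_k+y_k)=2z_k$ and $f_*(x_k-y_k)=-2z_{k+1}$, whence $f_*z_0=2z_0$ and $f_*z_k=0$ for $k\ge1$. The image of $f_*^2$ in $H_1(X;\Q)$ is therefore spanned by $w$ and $z_0$, and $f_*$ acts on it with eigenvalues $1$ and $2$. The generalized Lefschetz number of $f$ is $1-3=-2\neq0$.
\end{example}

We point out that homology classes of degree zero represented by infinite chains were used before as substitutes for the Lefschetz number, in particular by Weinberger \cite{Wei09} on noncompact manifolds. In the proof of Theorem \ref{thm-main}, the inclusion \eqref{eq-support} is what allows us to dispense with local compactness and with any properness or bounded displacement condition on the mapping.

\section{The lion and man game and polygonal rays}\label{sec-game}
Let $(X,d)$ be a uniquely geodesic space. For $x,y\in X$ and $t\in[0,1]$, denote by $\lambda(x,y,t)$ the point of the geodesic segment $[x,y]$ at distance $td(x,y)$ from $x$. A subset of $X$ is \emph{convex} if it contains $[x,y]$ whenever it contains $x$ and $y$. We consider two conditions:
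\begin{itemize}
\item[(G1)] the mapping $\lambda:X\times X\times[0,1]\to X$ is continuous;
\item[(G2)] every point of $X$ has a base of convex neighborhoods, or $X$ has finite covering dimension.
\end{itemize}
Both are inherited by convex subsets, and together they imply that $X$ is an AR. In the first case of (G2), this is the theorem of Dugundji \cite{Dug65} and Himmelberg \cite{Him65} that an equiconnected metric space with bases of convex neighborhoods is an AR. In the second case, $X$ is contractible and locally contractible by (G1), and a finite dimensional metric space with these properties is an AR (see \cite[Chapter V]{Hu65}).

A space that is \emph{nonpositively curved in the sense of Busemann} is a uniquely geodesic space in which
\begin{equation}\label{eq-Busemann}
d(\lambda(x,y,t),\lambda(x',y',t))\le(1-t)d(x,x')+t\,d(y,y')
\end{equation}
for all points $x,y,x',y'$ and all $t\in[0,1]$. This inequality yields (G1) and the convexity of balls, hence (G2). The two conditions also hold in $\CAT(\kappa)$ spaces with $\kappa>0$ in which all distances are smaller than $\pi/\sqrt\kappa$ (see \cite[Chapter II, Proposition 1.4]{BriHae99}).

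Without local compactness, the discrete game of \cite{LNP19} no longer detects the fixed point property for continuous mappings. For instance, in the closed unit ball of $\ell_2$ the lion always wins that game \cite{KLN21}, while the fixed point property fails. (Its relation to nonexpansive mappings is studied in \cite{LNP22}.) We use instead the continuous-time game, with strategies understood as in Bollob\'as, Leader and Walters \cite{BLW12}.

Fix distinct starting points $L_0,M_0\in X$. A \emph{lion path} is a $1$-Lipschitz mapping $L:[0,\infty)\to X$ with $L(0)=L_0$. A \emph{man path} is any continuous mapping $M:[0,\infty)\to X$ with $M(0)=M_0$, so the speed of the man is unrestricted. A \emph{strategy} for the man is a mapping $\Sigma$ from lion paths to man paths such that $\Sigma(L)$ and $\Sigma(L')$ agree on $[0,t]$ whenever $L$ and $L'$ do. It is \emph{winning} if $\Sigma(L)(t)\ne L(t)$ for all $L$ and all $t\ge0$. It is \emph{continuous} if it is continuous for the topology of uniform convergence on bounded intervals.

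\begin{theorem}\label{thm-geodesic}
Let $X$ be a uniquely geodesic space that satisfies {\rm(G1)} and {\rm(G2)}. The following are equivalent:
\begin{itemize}
\item[(i)] $X$ contains no polygonal ray;
\item[(ii)] $X$ has the fixed point property;
\item[(iii)] there are no starting points from which the man has a continuous winning strategy.
\end{itemize}
\end{theorem}
\begin{proof}
Since $X$ is an AR, (i) and (ii) are equivalent by Theorem \ref{thm-AR} and Proposition \ref{prop-polygonal}.

To see that (ii) implies (iii), we follow the argument given for the disc in \cite[Theorem 7]{BLW12}. Let $\Sigma$ be a continuous strategy. For $z\in X$, let $L^z$ be the lion path that runs from $L_0$ to $z$ along $[L_0,z]$ with unit speed and then stays at $z$. The mapping $(z,t)\mapsto L^z(t)$ is continuous. For $z\ne L_0$ this follows from (G1), and for $z=L_0$ from the inequality $d(L^z(t),L_0)\le d(z,L_0)$. Hence $z\mapsto L^z$ is continuous, and so is
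\[
f:X\to X,\qquad f(z)=\Sigma(L^z)\big(d(L_0,z)\big).
\]
If $z$ is a fixed point of $f$, then the paths $L^z$ and $\Sigma(L^z)$ are both at $z$ at time $d(L_0,z)$. Thus $\Sigma$ is not winning.

Conversely, let $f:X\to X$ be continuous and fixed point free. As in \cite[Proposition 2]{Bar17}, take any $L_0\in X$, put $M_0=f(L_0)$ and define $\Sigma(L)=f\circ L$. This is a winning strategy. It is continuous because composition with $f$ is continuous for the compact-open topology.
\end{proof}

Theorem \ref{thm-Busemann} is obtained by applying Theorem \ref{thm-geodesic} to $X=A$. Of course, in the absence of polygonal rays the man has no continuous winning strategy in the equal-speed game either. The unrestricted speed is used only in the converse direction.

\begin{example}
Let $B$ be the closed unit ball of the plane with the river metric. As noted in \cite[Section 2]{LNP19}, this is a complete noncompact $\R$-tree without closed rays. Let $Z$ be any compact $\CAT(0)$ space, such as an infinite dimensional compact convex subset of $\ell_2$. With the Euclidean product metrics, $B\times Z$ and $B\times B$ are bounded, complete and noncompact $\CAT(0)$ spaces. By Corollary \ref{cor-product}, the first one has the fixed point property and the second one does not. So condition (i) of Theorem \ref{thm-geodesic} can be replaced neither by compactness nor by the absence of geodesic rays.
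\end{example}

The usual partition of unity argument carries the result over to set-valued mappings. Recall that such a mapping $F$ is \emph{upper semicontinuous} if $\{x:F(x)\subseteq W\}$ is open for every open set $W$. Below, neither the space nor the values are assumed to be compact.

\begin{corollary}
Let $X$ be nonpositively curved in the sense of Busemann and suppose that it contains no polygonal ray. If $F$ is an upper semicontinuous mapping that assigns to each $x\in X$ a nonempty, closed and convex set $F(x)\subseteq X$, then $x\in F(x)$ for some $x\in X$.
\end{corollary}
\begin{proof}
Suppose not. For $x\in X$, let $r_x>0$ be half the distance from $x$ to $F(x)$, and let $W_x$ be the open $r_x$-neighborhood of $F(x)$, which is convex by \eqref{eq-Busemann}. Choose an open neighborhood $U_x$ of $x$, contained in the open ball of radius $r_x$ about $x$, such that $F(y)\subseteq W_x$ for all $y\in U_x$. Then $U_x\cap W_x=\emptyset$.

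Take a locally finite open cover $(N_v)_{v\in I}$ by nonempty sets such that, for every $z\in X$, all the sets $N_v$ containing $z$ lie in a single $U_x$. Pick $p_v\in N_v$ and $y_v\in F(p_v)$. Since convex sets are contractible, induction over the skeleta gives a continuous mapping from the geometric realization of the nerve to $X$ that sends each simplex $s$ into the convex hull of $\{y_v:v\in s\}$. Compose it with the mapping from $X$ to the nerve given by a partition of unity subordinate to $(N_v)$. The result is a continuous $f:X\to X$ such that $f(z)$ belongs to the convex hull of $\{y_v:z\in N_v\}$. For every $z$ there is then some $x$ with $z\in U_x$ and $f(z)\in W_x$. Hence $f$ is fixed point free, which contradicts Theorem \ref{thm-geodesic}.
\end{proof}

Finally, we comment on condition (G2). For complete, locally compact, uniquely geodesic spaces, \cite[Theorem 3.5]{LNP19} requires no such condition, because it appeals to the work of Cauty on compact mappings of equiconnected spaces (see the survey \cite{Cau10}). Our proofs do not use that work, and so Theorem \ref{thm-geodesic} does not cover infinite dimensional spaces that lack small convex neighborhoods. We leave open whether (G1) alone is sufficient.

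\begin{thebibliography}{99}

\bibitem{AreEel56} R. F. Arens, J. Eells, On embedding uniform and topological spaces, Pacific J. Math. 6 (1956), 397--403.

\bibitem{Bar17} J. A. Barmak, Lion and man in non-metric spaces, arXiv:1703.01480.

\bibitem{BloWei92} J. Block, S. Weinberger, Aperiodic tilings, positive scalar curvature, and amenability of spaces, J. Amer. Math. Soc. 5 (1992), 907--918.

\bibitem{BLW12} B. Bollob\'as, I. Leader, M. Walters, Lion and man---can both win?, Israel J. Math. 189 (2012), 267--286.

\bibitem{BriHae99} M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

\bibitem{Cau10} R. Cauty, Points fixes des applications compactes dans les espaces ULC, arXiv:1010.2401.

\bibitem{DobMar97} T. Dobrowolski, W. Marciszewski, Rays and the fixed point property in noncompact spaces, Tsukuba J. Math. 21 (1997), 97--112.

\bibitem{Dug65} J. Dugundji, Locally equiconnected spaces and absolute neighborhood retracts, Fund. Math. 57 (1965), 187--193.

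\bibitem{GraDug03} A. Granas, J. Dugundji, Fixed Point Theory, Springer, New York, 2003.

\bibitem{Hat02} A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, 2002.

\bibitem{Him65} C. J. Himmelberg, Some theorems on equiconnected and locally equiconnected spaces, Trans. Amer. Math. Soc. 115 (1965), 43--53.

\bibitem{Hu65} S.-T. Hu, Theory of Retracts, Wayne State University Press, Detroit, 1965.

\bibitem{Kin53} S. Kinoshita, On some contractible continua without fixed point property, Fund. Math. 40 (1953), 96--98.

\bibitem{Kir04} W. A. Kirk, Fixed point theorems in CAT(0) spaces and $\R$-trees, Fixed Point Theory Appl. 2004 (2004), no. 4, 309--316.

\bibitem{Kle55} V. L. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30--45.

\bibitem{KLN21} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, A uniform betweenness property in metric spaces and its role in the quantitative analysis of the ``Lion-Man'' game, arXiv:1806.04496.

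\bibitem{LNP19} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, ``Lion-Man'' and the fixed point property, arXiv:1712.04005.

\bibitem{LNP22} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, Geodesic rays, the ``Lion-Man'' game, and the fixed point property, arXiv:1905.08334.

\bibitem{LopPia15} G. L\'opez-Acedo, B. Pi\k{a}tek, Characterization of compact geodesic spaces, J. Math. Anal. Appl. 425 (2015), 748--757.

\bibitem{LopPia16} G. L\'opez-Acedo, B. Pi\k{a}tek, Some remarks on a characterization of compactness by means of the fixed point property in geodesic spaces, J. Nonlinear Convex Anal. 17 (2016), 1259--1263.

\bibitem{Okh95} V. P. Okhezin, On the fixed-point theory for non-compact maps and spaces. I, Topol. Methods Nonlinear Anal. 5 (1995), 83--100.

\bibitem{Wei09} S. Weinberger, Fixed-point theories on noncompact manifolds, J. Fixed Point Theory Appl. 6 (2009), 15--25.

\end{thebibliography}

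\end{document}
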